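\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ai}{\mathfrak{a}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\Large\bf Universality classes of power-law deformed\\ Wishart-Laguerre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M\times N$ random matrices with the weight $(1+\frac{n\beta}{\ga}\Tr V(\mathbf X^\dagger\mathbf X))^{-\ga}$ of Akemann and Vivo, and the corresponding eigenvalue ensembles for all $\beta>0$. The potential $V$ is any monic polynomial of degree $d$, and $M-N$ is fixed or proportional to $N$. We assume that $\ka=d\ga-\beta NM/2$ stays away from zero, and that either $n=o(N)$, or $\ka=o(N^2)$ and $n/N$ has a limit below a threshold depending on $V$. We then determine the limiting macroscopic density and the limiting laws at the hard and soft edges. The generalised Bessel law, previously stated to be universal, is not. For bounded $\ka$ and $n$ bounded below, it holds if and only if $d=1$ or the coefficient of $\la^{d-1}$ in $V$ is positive. The other potentials give different explicit mixtures of the Bessel process, or the undeformed process. At the soft edges we obtain fat-tailed, Gaussian and Tracy-Widom laws, and the convolution of the last two.
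\end{abstract}

\section{Introduction}

The Wishart-Laguerre (WL) ensembles describe the eigenvalues of $\mathbf X^\dagger\mathbf X$ for a random $M\times N$ matrix $\mathbf X$, and serve as the null model for empirical covariance matrices. Their macroscopic density is the Mar\v{c}enko-Pastur (MP) law. For fixed $\nu=M-N$ the smallest eigenvalues follow the Bessel law, while soft edges follow the Tracy-Widom law. Both microscopic limits exist for every Dyson index $\beta>0$ \cite{RR,RRV,LVX}. The Bessel law is stable under a change of the potential \cite{ADMN}. Proofs for various classes of potentials are given in \cite{KV,DGKV} for the classical $\beta$, and in \cite{RW} for $\beta\ge1$ under a convexity condition.

Empirical spectra often have fat tails, which the MP law lacks. Invariant ensembles with such tails were constructed in \cite{BBP,TVT} for the Wigner-Dyson class and in \cite{BGW} for Wishart matrices. Akemann and Vivo \cite{AV} introduced the weight
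\be\label{weight}
\Big(1+\frac{n\beta}{\ga}\Tr V(\mathbf X^\dagger\mathbf X)\Big)^{-\ga},\qquad \beta=1,2,4,
\ee
with a polynomial potential $V$. For $V(\la)=\la$ they derived generalised MP and Bessel laws, in which the standard spectrum is divided by an independent gamma variable. They argued that their Bessel law extends to general $V$, and the claim recurs in \cite{AAV}. The soft edges were left open. For Gaussian Wigner-Dyson matrices with an externally prescribed random scale, Bohigas, de Carvalho and Pato \cite{BCP} later found a competition between Tracy-Widom, Gaussian and fat-tailed laws. We know of no rigorous large-$N$ analysis of \eqref{weight} for nonlinear $V$.

Why should universality be in doubt? The ensemble \eqref{weight} is a superposition of standard ensembles, weighted by their partition functions. The argument of \cite{AV} uses the Gaussian value of these weights for every $V$. However, the logarithm of a weight must be known to order one, and to this order it depends on $V$. In fixed trace ensembles, where microscopic universality does survive \cite{AVe}, the size of the spectrum does not fluctuate on the macroscopic scale, and the problem does not arise.

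We compute the correct superposition. Write $V(\la)=\la^d+c_p\la^{d-p}+\dots$, where $c_p\la^{d-p}$ is the highest non-constant term after $\la^d$. For a monomial put $p=d$ and $c_p=0$. After rescaling, the spectrum behaves like that of the standard ensemble with potential $\la^d$, divided by an independent random variable $S$. If $n$ and $\ka=d\ga-\beta NM/2>0$ are kept fixed, the law of $S$ is as follows.
\begin{center}
\begin{tabular}{ll}
potential & law of $S$\\ \hline
$3p>2d$ & density $\propto s^{\ka-1}\exp(-s^d)$\\
$3p=2d$ & density $\propto s^{\ka-1}\exp(-s^d-\tau s^p)$, with $\tau\neq0$ explicit\\
$3p<2d$, $c_p>0$ & density $\propto s^{\ka-1}\exp(-s^p)$\\
$3p<2d$, $c_p<0$ & $S=1$
\end{tabular}
\end{center}
In this scaling the law of \cite{AV} therefore holds exactly when $d=1$ or $c_1>0$, and there we prove it for all $\beta>0$. The three potentials $\la^2+\la$, $\la^2$ and $\la^2-\la$ already lie in three different classes. Our theorems also allow $\ka\to\infty$ and any $n=o(N)$. For $\ka=o(N^2)$ they allow $n$ proportional to $N$, below a threshold.

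Section \ref{finiteN} defines the model and isolates the random scale at finite $N$. Its limit is found in section \ref{scale}. The macroscopic density follows in section \ref{macro} and the edge laws in section \ref{micro}, and we conclude in section \ref{con}. Two appendices prove the estimates that we need for the standard ensembles.

\section{Definition of the model and finite-$N$ representation for general potential}\label{finiteN}

Fix $\beta>0$ and a real polynomial
\[
V(\la)=\la^d+c_1\la^{d-1}+\dots+c_{d-1}\la ,\qquad d\ge1 .
\]
A positive leading coefficient and a constant term can be absorbed into $n$. Let $p$ be the smallest index with $c_p\ne0$, with the above convention for monomials. The joint density of the eigenvalues on $(0,\infty)^N$ is proportional to
\be\label{jpdf}
\Big(h+\frac1N\sum_iV(\la_i)\Big)^{-\ga}\prod_i\la_i^{\frac\beta2(\nu+1)-1}\prod_{i<j}|\la_i-\la_j|^\beta .
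\ee
Here and below
\[
h=\frac{\ga}{n\beta N},\qquad K=\frac{\beta N^2}{2},\qquad \ka=d\ga-\frac\beta2N(N+\nu).
\]
The parameters $n,\ga>0$ may depend on $N$. We require $h+\min V>0$, the minimum being over $[0,\infty)$, and $\ka>0$, which is the integrability condition of \cite{AV}. Eigenvalues are labelled in increasing order. We treat two cases together:
\begin{itemize}
\item \emph{quadratic:} $\nu>-1$ is fixed, and we set $\ell_N=\ell=0$, $a=\frac\beta2(\nu+1)-1$;
\item \emph{rectangular:} $\ell_N=\nu/N\to\ell\in(0,\infty)$, and we set $a=\frac\beta2-1$.
\end{itemize}
The constants $C,c>0$ do not depend on $N$, estimates are meant for large $N$, and $\Rightarrow$ denotes convergence in law.

For $u\ge0$ let $\PP_u$ be the standard ensemble with density
\be\label{Pu}
\frac1{Z(u)}\prod_ix_i^ae^{-\frac{\beta N}2U(x_i)}\prod_{i<j}|x_i-x_j|^\beta,\qquad
U=Q_u-\ell_N\log x,\quad Q_u(x)=x^d+\sum_{j<d}c_ju^jx^{d-j}.
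\ee
As in \cite{BBP,TVT,AV} we use the gamma integral, here in the form $z^{-\ga}\propto\int_0^\infty u^{d\ga-1}e^{-Ku^dz}du$. We insert it into \eqref{jpdf} and substitute $x_i=u\la_i$. Now $u^dV(x/u)=Q_u(x)$, and the remaining measure is homogeneous of degree $\frac\beta2N(N+\nu)$. This gives the exact representation
\be\label{rep}
\la_i=x_i/u,\qquad x\sim\PP_u\ \text{ given } u,
\ee
in which $v=\log u$ has density
\be\label{f}
f(v)\ \propto\ u^\ka e^{-Khu^d}Z(u).
\ee

Instead of expanding $Z(u)$ we work with $g=\partial_v\log f$. In terms of $m_k=\frac1N\sum_ix_i^k$,
\begin{align}
g&=\ka-dKhu^d-K\sum_{j<d}jc_ju^j\,\EE_um_{d-j},\label{g}\\
\partial_vg&=-d^2Khu^d-K\sum_{j<d}j^2c_ju^j\,\EE_um_{d-j}+K^2\Var_u\Big(\sum_{j<d}jc_ju^jm_{d-j}\Big).\label{gprime}
\end{align}
Rescaling the integration variables in $Z(u)$ gives the virial identity $\EE_u\frac1N\sum_ix_iQ_u'(x_i)=1+\nu/N$. Since $xQ_u'(x)\ge\frac d2x^d-Cu^d$, it implies $\EE_um_k\le C(1+u)^k$ for $k\le d$. Hence, for all $u>0$,
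\be\label{bound1}
|g-\ka+dKhu^d|=|u\,\partial_u\log Z(u)|\le CK(u+u^d).
\ee
Combining the virial identity with \eqref{g} also gives
\be\label{bound2}
g=d\ga-dKu^d\,\EE_u\Big[h+\frac1N\sum_iV(x_i/u)\Big]\le d\ga-dKu^d(h+\min V).
\ee

\section{Large-$N$ limit of the random scale}\label{scale}

\subsection{Input from the standard ensembles}

We first recall the $\beta$-Laguerre ensemble, which is \eqref{Pu} with $d=1$. Its edges are $A_N,B_N=(\sqrt{1+\ell_N}\mp1)^2$. In the quadratic case \cite{RR}
\be\label{RR}
(4N^2x_i)_{i\ge1}\Rightarrow(\Lambda_i)_{i\ge1},\qquad 0<\Lambda_1<\Lambda_2<\dots\to\infty .
\ee
Here $\Lambda$ is the Bessel process with parameters $\beta,\nu$, and convergence of a sequence means joint convergence of any finite number of terms. In both cases \cite{RRV}
\be\label{RRV}
N^{2/3}\frac{(1+\ell_N)^{1/6}}{B_N^{2/3}}\,(x_{N+1-i}-B_N)_{i\ge1}\Rightarrow(\ai_i)_{i\ge1},
\ee
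where $\ai_1>\ai_2>\dots$ is the Airy$_\beta$ process and $\ai_1$ has the Tracy-Widom law. In the rectangular case \eqref{RRV} also holds with $B_N^{2/3}$ replaced by $A_N^{2/3}$ and $x_{N+1-i}-B_N$ by $A_N-x_i$, see \cite[Theorem 3]{LVX}.

For general $d$, the equilibrium measure $\mu$ of the potential $x^d-\ell\log x$ has the density
\be\label{rho}
\rho(x)=\frac{H(x)}{2\pi x}\sqrt{(x-A)(B-x)}\ \text{ on }[A,B],\qquad H(x)=d\sum_{k=0}^{d-1}x^k\langle y^{d-1-k}\rangle .
\ee
The brackets denote the average over $y$ with the arcsine law of $[A,B]$. The endpoints solve $d\langle y^d\rangle=2+\ell$ and $d\sqrt{AB}\langle y^{d-1}\rangle=\ell$. For small $u$ the equilibrium measure of $U$ is supported on an interval $[A_N(u),B_N(u)]$ that depends smoothly on $(u,\ell_N)$. These facts are checked in appendix \ref{appA}. We put
\[
\bar m_k=\int x^kd\mu,\qquad b=BH(0)^2,\qquad \theta_E=E\Big(\frac{H(E)\sqrt{B-A}}{2E}\Big)^{2/3}\ \text{ at a soft edge }E .
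\]

\begin{lemma}\label{std}
For any sequence $u=u(N)\to0$ the following hold under $\PP_u$.
\begin{enumerate}
\item[(i)] The empirical measure tends to $\mu$ in probability. For each $k$, $\EE_um_k\to\bar m_k$ and $\Var_um_k=O(N^{-2})$.
\item[(ii)] In the quadratic case $(bN^2x_i)_i\Rightarrow(\Lambda_i)_i$. For $y>0$, the $k$-th moment of the number of $x_i\le y/N^2$ is at most $C_k(1+y)^{k/2}$.
\item[(iii)] $\big(\theta_BN^{2/3}\log(x_{N+1-i}/B_N(u))\big)_i\Rightarrow(\ai_i)_i$. In the rectangular case the same limit holds for $\big(\theta_AN^{2/3}\log(A_N(u)/x_i)\big)_i$.
\end{enumerate}
\end{lemma}

The proof adapts known methods and is given in appendix \ref{appB}. As the sequence is arbitrary, all statements hold uniformly in $u\le\delta_N$ whenever $\delta_N\to0$.

\subsection{When the spectrum escapes to infinity}

Let $I(u)$ be the minimum of $\int(Q_u-\ell\log x)\,d\pi-\iint\log|x-y|\,d\pi\,d\pi$ over probability measures $\pi$ on $[0,\infty)$. Then $K^{-1}\log Z(u)\to-I(u)$ by appendix \ref{LD}, locally uniformly by \eqref{bound1}. Define
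\be
h_c=\sup_{u>0}\frac{I(0)-I(u)}{u^d}.
\ee
By \eqref{bound1}, $|I(u)-I(0)|\le C(u+u^d)$. Integrating $\partial_u\log Z$ with Lemma \ref{std}(i) gives $I(u)-I(0)=c_p\bar m_{d-p}u^p(1+o(1))$ as $u\to0$. So $h_c$ is finite exactly when $c_p\ge0$. If all $c_j\ge0$, then $h_c\le0$.

We consider two regimes:
\begin{itemize}
\item[(a)] $n=o(N)$;
\item[(b)] $\ka=o(N^2)$, and $h\to h_\infty<\infty$ with $h_\infty>\max(h_c,-\min V)$.
\end{itemize}
In regime (b) we have $n/N\to(1+\ell)/(2dh_\infty)$. For potentials with non-negative coefficients it thus includes every positive limit of $n/N$.

Suppose that $\ka$ is bounded away from zero, and fix $\delta>0$. If $g\le-K$ for $u\ge\delta$, then shifting $v$ by $\log2$ shows $\PP(u\ge2\delta)\le2^{-K}$. Lower tails are bounded in the same way.

In regime (a), $Kh=\ga N/2n$ gives $h\to\infty$ and $\ka=o(Kh)$. So \eqref{bound1} yields $g\le-K$ for all $u\ge\delta$.

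Next let $n\asymp N$ and $h\to h_\infty\in(-\min V,\infty)$. Then $\ga=O(K)$, and \eqref{bound2} gives $g\le-K$ for $u\ge L$, with a fixed $L$. If $\ka=o(N^2)$, then $K^{-1}$ times the logarithm of the right-hand side of \eqref{f} tends to $-I(u)-h_\infty u^d$, uniformly on compact subsets of $(0,\infty)$. We distinguish three cases.
\begin{itemize}
\item Let $\ka=o(N^2)$ and $h_\infty>h_c$. On $[\delta,2L]$ the limit is at most $-I(0)-(h_\infty-h_c)\delta^d$, while it tends to $-I(0)$ as $u\to0$. Hence $\PP(u\ge\delta)\le e^{-cN^2}$.
\item Let $\ka=o(N^2)$ and $h_\infty<h_c$. The limit exceeds $-I(0)$ on some interval. For $\delta<1$ the set $u\le\delta$ has unnormalised mass at most $\ka^{-1}Z(0)e^{CK\delta}$, by \eqref{bound1}. Hence $\PP(u\le\delta)\to0$ for small $\delta$.
\item Let $\ka\asymp N^2$. For small $\delta$, \eqref{bound1} gives $g\ge cK$ on $u\le2\delta$. Again $\PP(u\le\delta)\to0$.
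\end{itemize}
Finally, $\PP_u(x_N\le C)\to1$ uniformly in $u\le2L$, by appendix \ref{LD}. We have proved the following.

\begin{proposition}\label{phases}
Let $\ka$ be bounded away from zero. In regimes (a) and (b), for every $\delta>0$ there is $c>0$ with $\PP(u\ge\delta)\le e^{-cN^2}$.

Suppose instead that $n\asymp N$ and $h\to h_\infty\in(-\min V,\infty)$, and that either $\ka\asymp N^2$, or $\ka=o(N^2)$ and $h_\infty<h_c$. Then $\PP(\la_N\le C)\to1$ for some constant $C$.
\end{proposition}

In the second situation the spectrum needs no rescaling, and its limit points have compact support. So the threshold $h_c$ in (b) cannot be lowered.

\subsection{The three classes}

The competition between $h$ and the subleading term of $V$ is measured by
\be\label{tau}
\tau_N=c_p\,\bar m_{d-p}\,K\,(Kh)^{-p/d}.
\ee

\noindent\textbf{Assumption A.} \emph{Regime (a) or (b) holds, $\ka\to\ka_\infty\in(0,\infty]$ and $\tau_N\to\tau\in[-\infty,\infty]$.}
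\medskip

If $\ka$ is bounded away from zero, the two limits always exist along subsequences. Let $s_N$ be the unique positive root of $ds^d+p\tau_Ns^p=\ka$. We define a scale $r_N$ and a random variable $S$ by the following table.
\be\label{classes}
\begin{array}{llll}
\text{class}&\text{condition}&r_N&\text{law of }S\\ \hline
\text{I}&\ka_\infty<\infty,\ \tau\in\mathbb R&(Kh)^{-1/d}&\propto s^{\ka_\infty-1}e^{-s^d-\tau s^p}ds\\
\text{II}&\ka_\infty<\infty,\ \tau=+\infty&(Kc_p\bar m_{d-p})^{-1/p}\quad&\propto s^{\ka_\infty-1}e^{-s^p}ds\\
\text{III}&\ka_\infty=\infty\text{ or }\tau=-\infty\quad&(Kh)^{-1/d}s_N&S=1
\end{array}
\ee

In classes I and II clearly $r_N\to0$. In class III, $r_N$ solves $dr^d+pc_p\bar m_{d-p}r^p/h=\ka/(Kh)$, and the right-hand side tends to zero. Since $h\to\infty$ in regime (a) and $c_p\ge0$ in regime (b), again $r_N\to0$. By Proposition \ref{phases} we can choose $\delta_N\to0$ so slowly that
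\be\label{delta}
\PP(u>\delta_N)\le e^{-N},\qquad \delta_N/r_N\to\infty .
\ee

From now on we restrict to $u\le\delta_N$, and write $s=(Kh)^{1/d}u$. We insert Lemma \ref{std}(i) into \eqref{g} and \eqref{gprime}. The variance term vanishes for a monomial. Otherwise it is $O(K^2u^{2p}/N^2)=o(Ku^p)$. Therefore, uniformly in $u\le\delta_N$,
\be\label{gasym}
g=\ka-ds^d-p\tau_Ns^p(1+o(1)),\qquad \partial_vg=-d^2s^d-p^2\tau_Ns^p(1+o(1)).
\ee
We apply this to $S_N=u/r_N$.

\paragraph{Classes I and II.} In class I we have $s=S_N$. In class II we have $\tau_Ns^p=S_N^p$ and $s^d=\tau_N^{-d/p}S_N^d$. In both classes $g$ converges, locally uniformly in $\log S_N$, to the logarithmic derivative of the density of $\log S$. Moreover $g\ge\ka_\infty/2$ for small $S_N$, and for any $k$ we have $g\le-k$ for large $S_N$, uniformly in $N$. The first fact gives convergence of ratios of the density, and the second gives an integrable majorant. Thus $S_N\to S$ in total variation, and the positive moments of $S_N\mathbf 1_{u\le\delta_N}$ are bounded.

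By Lemma \ref{std}(i), the $u$-derivative of the density of $\PP_u$ has $L^1$ norm
\[
K\,\EE_u\Big|\sum_{j<d}jc_ju^{j-1}(m_{d-j}-\EE_um_{d-j})\Big|\le CK|c_p|u^{p-1}/N .
\]
As $K|c_p|r_N^p$ is bounded in these two classes, $\|\PP_u-\PP_0\|_{TV}\le CS_N^p/N$.

\paragraph{Class III.} Put $w=\log S_N$, $q=s_N^d$ and $\eta=\tau_Ns_N^p$, so that $\ka=dq+p\eta$. Define $\sigma_N>0$ by
\be\label{sigma}
\sigma_N^{-2}=d^2q+p^2\eta=p\ka+d(d-p)s_N^d .
\ee
Then $\sigma_N^{-2}\asymp q+|\eta|$. Also $\sigma_N\to0$, because $\tau_N\to-\infty$ forces $p<d$ and $s_N\to\infty$. By \eqref{gasym}, $g=g_0+o(|\eta|e^{pw})$, where
\[
g_0=\begin{cases}dq(1-e^{dw})+p\eta(1-e^{pw}),&\eta\ge0,\\
\ka(1-e^{dw})+p|\eta|e^{pw}(1-e^{(d-p)w}),&\eta<0.\end{cases}
\]
In each line no term has the sign of $w$. Fix a small $\eps>0$. For $|w|\ge\eps$ we get $|g_0|\ge c_\eps(\ka+|\eta|e^{pw})$. So there $g$ has the sign of $-w$ and obeys the same bound with $c_\eps/2$. For $|w|\le\eps$, \eqref{gasym} gives
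\[
\partial_wg=-\sigma_N^{-2}(1+O(\eps)+o(1)).
\]
It follows that $g$ has a unique zero $w_N$, and that $w_N\to0$. The density of $w$, divided by its value at $w_N$, equals $\exp[-(w-w_N)^2(1+O(\eps)+o(1))/2\sigma_N^2]$ on $[-\eps,\eps]$. Outside this interval it decays at an exponential rate bounded below, so its integral there is at most $C_\eps e^{-c\eps^2/\sigma_N^2}=o(\sigma_N)$. Letting $\eps\to0$ shows that $(w-w_N)/\sigma_N$ is asymptotically standard normal. The decay rate on $w\ge\eps$ tends to infinity, so the positive moments of $S_N\mathbf 1_{u\le\delta_N}$ are again bounded.

This proves the main result of the section.

\begin{theorem}\label{main}
Under Assumption A, $u/r_N\Rightarrow S$, with $r_N$ and $S$ as in \eqref{classes}.

In classes I and II, the joint law of all $N$ eigenvalues $(r_N\la_i)_{i\le N}$ is at total variation distance $o(1)$ from that of $(x_i/S)_{i\le N}$, where $x\sim\PP_0$ is independent of $S$.

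In class III there are numbers $w_N\to0$ such that $(\log(u/r_N)-w_N)/\sigma_N$ converges in law to a standard normal variable.
\end{theorem}

As a check, take $V=\la^d$. Then $Z(u)$ is constant, and at every finite $N$ the variable $Khu^d$ is gamma distributed with shape $\ka/d$. This is class I with $\tau=0$ when $\ka$ is fixed. For general $V$ and fixed $n,\ka$ we have $h\sim(1+\ell)N/(2dn)$. Then $\tau_N$ is asymptotic to a positive multiple of $c_pN^{2-3p/d}$, which gives the table in the introduction.

\section{Macroscopic large-$N$ limit for a general potential}\label{macro}

By \eqref{rep}, $r_N\la_i=x_i/S_N$. The empirical measure of the $x_i$ tends to $\mu$ in probability, by Lemma \ref{std}(i) and \eqref{delta}. Together with Theorem \ref{main} this gives the generalised MP law for an arbitrary polynomial.

\begin{theorem}\label{MP}
Under Assumption A, the empirical measure of the $r_N\la_i$ converges in law to the random measure $S\rho(Sx)\,dx$. Its mean converges weakly to the measure with density $\rho_S(x)=\EE[S\rho(Sx)]$.
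\end{theorem}

In classes I and II write the density of $S$ as $C_Ss^{\ka_\infty-1}e^{-\Phi(s)}$. Substituting $t=sx$ we obtain
\be\label{genMP}
\rho_S(x)=\frac{C_S}{2\pi x^{\ka_\infty+1}}\int_A^Bt^{\ka_\infty-1}e^{-\Phi(t/x)}H(t)\sqrt{(t-A)(B-t)}\,dt .
\ee
Since $\Phi(0)=0$, this decays as a positive multiple of $x^{-\ka_\infty-1}$. For $d=1$ we have $H=1$ and $\Phi(s)=s$, and we recover the densities of \cite{BGW,AV} up to a dilation. The parameter $\alpha$ of \cite{AV} is then $\ka_\infty-1$. In class III, $\rho_S=\rho$ has compact support, even when $\ka$ is bounded.

\section{Microscopic large-$N$ limit for a general potential}\label{micro}

\subsection{Generalised Bessel laws}

Consider the quadratic case. Given $u\le\delta_N$, the law of $(bN^2x_i)_i$ tends to that of $\Lambda$, uniformly in $u$. Hence $(S_N,(bN^2x_i)_i)\Rightarrow(S,\Lambda)$ with independent components. By Lemma \ref{std}(ii) and \eqref{delta}, the $k$-th moment of the number of points $bN^2r_N\la_i$ in $[0,y]$ is at most
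\[
C_k\,\EE\big[(1+yS_N/b)^{k/2}\mathbf 1_{u\le\delta_N}\big]+N^ke^{-N}.
\]
This is bounded for every $k$, so the correlation measures converge as well.

\begin{theorem}\label{hard}
Under Assumption A and for fixed $\nu>-1$,
\be
(bN^2r_N\la_i)_{i\ge1}\Rightarrow(\Lambda_i/S)_{i\ge1},
\ee
where $S$ is given by \eqref{classes} and is independent of the Bessel process $\Lambda$. For every $k$, the $k$-point correlation measures converge vaguely on $[0,\infty)^k$ to those of the limit.
\end{theorem}

For $\beta=1,2,4$ the limiting $k$-point functions are thus $\EE[S^kR_k(Sy_1,\dots,Sy_k)]$, where $R_k$ is the usual Bessel determinant or Pfaffian.

The law of \cite{AV} is the case in which $S$ is a multiple of a gamma variable of shape $\alpha+1$. Could a different normalisation turn the other cases into it? Any deterministic rescaling of $\la_1$ with a limit law on $(0,\infty)$ differs asymptotically from ours by a constant factor. So suppose that $\Lambda_1/S$ has the law of $\Lambda_1/S'$, where $S'$ is an independent multiple of a gamma variable. The characteristic function of $\log\Lambda_1$ does not vanish near zero, so those of $\log S$ and $\log S'$ agree there. Both are analytic in a strip, and hence $S$ and $S'$ have the same law.

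By \eqref{classes} this happens only in class I with $d=1$ and in class II with $p=1$. If $n$ is bounded below and $\ka$ is bounded, then $h=O(N)$. For $d\ge2$ and $c_1>0$ this gives $\tau_N\ge cN^{2-3/d}\to\infty$. We arrive at the following criterion.

\begin{theorem}\label{iff}
Let Assumption A hold, with $\nu$ fixed and $n$ bounded below. The smallest eigenvalues follow the generalised Bessel law of \cite{AV}, for some $\alpha>-1$ and some deterministic rescaling, if and only if $\ka_\infty<\infty$ and either $d=1$ or $c_1>0$. In that case $\alpha=\ka_\infty-1$.
\end{theorem}

In \cite{AV} the combination $\ga-\frac\beta2N(N+\nu)$ is kept fixed for every $V$. For $d\ge2$ this means $\ka\asymp N^2$. With $n=o(N)$ the model is then in class III, and the undeformed Bessel law results.

\subsection{First eigenvalue distribution at the hard edge}

For $\beta=2$ and $\nu=0$ the standard gap probability is $\PP(\Lambda_1>y)=e^{-y/4}$. By Theorem \ref{hard} the generalised one is $\EE\,e^{-yS/4}$. For fixed $n$ and $\ka=1$ we find
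\be
\lim_{N\to\infty}\PP(bN^2r_N\la_1>y)=
\begin{cases}
(1+y/4)^{-1},&V=\la^2+\la,\\
e^{y^2/64}\,\mathrm{erfc}(y/8),&V=\la^2,\\
e^{-y/4},&V=\la^2-\la .
\end{cases}
\ee
Only the first line belongs to the family found in \cite{AV}.

\subsection{Generalised Tracy-Widom laws}

At the upper edge we split
\[
\log\la_{N+1-i}=\log\frac{B_N(u)}{u}+\log\frac{x_{N+1-i}}{B_N(u)} .
\]
By the uniformity in Lemma \ref{std}(iii), the last term multiplied by $\theta_BN^{2/3}$ tends to $\ai_i$ and is asymptotically independent of $u$. For the first term, Theorem \ref{main} gives $r_NB_N(u)/u\Rightarrow B/S$.

In class III we need the fluctuations of the first term. Put $\hat u=r_Ne^{w_N}$ and $e_N=B_N(\hat u)/\hat u$. Since $u\,\partial_u\log B_N(u)=O(\delta_N)$,
\[
\log\frac{B_N(u)}{u}=\log e_N-(w-w_N)(1+o(1)),
\]
and the central limit theorem in Theorem \ref{main} applies. The lower edge is treated in the same way. This gives the soft edge laws asked for in \cite{AV}.

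\begin{theorem}\label{soft}
Under Assumption A, $r_N\la_N\Rightarrow B/S$. Jointly with this, and independently of $S$,
\[
\big(\theta_BN^{2/3}\log(\la_N/\la_{N-i})\big)_{i\ge1}\Rightarrow(\ai_1-\ai_{i+1})_{i\ge1}.
\]
In class III, suppose that $\theta_BN^{2/3}\sigma_N\to\omega\in[0,\infty]$, and let $\mathcal G$ be a standard normal variable independent of $\ai$. Then
\begin{align*}
\big(\theta_BN^{2/3}\log(\la_{N+1-i}/e_N)\big)_{i\ge1}&\Rightarrow(\ai_i+\omega\mathcal G)_{i\ge1}&&\text{if }\omega<\infty,\\
\sigma_N^{-1}\log(\la_N/e_N)&\Rightarrow\mathcal G&&\text{if }\omega=\infty .
\end{align*}
In the rectangular case the same holds at the lower edge, with $\la_{N+1-i},B,B_N$ replaced by $\la_i,A,A_N$ and the signs of the logarithms reversed.
\end{theorem}

These are the types of behaviour found in \cite{BCP} for a prescribed random scale. Here the scale is generated by the potential. For $c_p\ge0$ we have $\sigma_N^{-2}\asymp\ka$, so the crossover occurs at $\ka\asymp N^{4/3}$.

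For $c_p<0$ all the types already occur at fixed $n$ and $\ka$. If $3p\ge2d$, the limit of the largest eigenvalue is fat-tailed. If $3p<2d$, then $\sigma_N^{-2}$ is asymptotic to a positive multiple of $N^{(2d-3p)/(d-p)}$, by \eqref{sigma}. The fluctuations are then Gaussian for $5p>2d$ and Tracy-Widom for $5p<2d$. The convolution appears at $5p=2d$, for example for $V=\la^5-\la^3$.

\section{Conclusions and outlook}\label{con}

Under Assumption A we have found the macroscopic and edge limits of the power-law deformed WL ensembles, for every polynomial potential and every $\beta>0$. At the hard edge the ratios $\la_i/\la_1$ are universal, since $S$ cancels from them. The eigenvalues themselves fall into the classes \eqref{classes}, which depend on $V$ only through its two highest terms.

We have not treated $\ka\to0$, $n\gg N$, or the critical line $h_\infty=h_c$. In the bounded phase of Proposition \ref{phases} we have not studied microscopic correlations. There the equilibrium measure may have several cuts or singular edges, and several values of $u$ may compete.

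\appendix

\section{The equilibrium measure near a monomial}\label{appA}

Let $W(x)=xU'(x)=xQ_u'(x)-\ell_N$. In both appendices we write $A,B,H,\mu$ for the quantities belonging to $U$. They converge to those in \eqref{rho} as $u\to0$ and $N\to\infty$. We impose
\be\label{ends}
\langle yQ_u'(y)\rangle=2+\ell_N,\qquad\sqrt{AB}\,\langle Q_u'(y)\rangle=\ell_N,
\ee
and put $R(z)=\sqrt{(z-A)(z-B)}\sim z$ and
\be\label{G}
H(z)=\Big\langle\frac{W(z)-W(y)}{z-y}\Big\rangle,\qquad
G(z)=\frac{W(z)-H(z)R(z)}{2z}=\frac{R(z)}{2z}\Big\langle\frac{W(y)}{z-y}\Big\rangle .
\ee
By \eqref{ends}, $G\sim1/z$ at infinity and $G$ has no pole at zero. So $G$ is the Stieltjes transform of the density $H(x)\sqrt{(x-A)(B-x)}/2\pi x$. The effective potential $U-2\int\log|\cdot-y|\,d\mu(y)$ is constant on $[A,B]$ and has derivative $HR/x$ outside. If $H>0$ on $[0,\infty)$, it is strictly larger outside $[A,B]$, and $\mu$ is the unique equilibrium measure.

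For $u=0$ the quotient of the two equations \eqref{ends} reads $\sqrt{AB}\langle y^{d-1}\rangle/\langle y^d\rangle=\ell_N/(2+\ell_N)$. The left-hand side is a continuous function of $A/B\in[0,1]$, with values $0$ and $1$ at the ends. So a solution exists, and all coefficients of $H$ are positive.

In the quadratic case $A=0$, and the remaining equation has positive derivative in $B$. In the rectangular case \eqref{ends} is equivalent to $\langle W\rangle=2$, $\langle U'\rangle=0$. At a solution, the derivatives of these two averages with respect to $E\in\{A,B\}$ are $H(E)/2$ and $H(E)/2E$. The Jacobian is $\pm H(A)H(B)(B-A)/4AB\neq0$. By the implicit function theorem the solution depends smoothly on $(u,\ell_N)$ near $(0,\ell)$, and the coefficients of $H$ stay positive.

\section{Proof of Lemma \ref{std}}\label{appB}

We need a version of universality that is uniform in the potential, includes the factor $x^a$, and holds for all $\beta>0$. The methods are known: large deviations \cite{BAG,BG}, loop equations \cite{J,BG}, and the change of variables of Shcherbina \cite{Sh}, see also \cite{BFG}.

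\subsection{Large deviation bounds}\label{LD}

At first let $u(N)$ tend to any $u_\infty\ge0$. Put $k_N(x,y)=\frac12(U(x)+U(y))-\log|x-y|$, with limit $k$. The integrand of $Z(u)$ is
\[
\exp\Big[-\frac\beta2\sum_{i\ne j}k_N(x_i,x_j)\Big]\prod_ix_i^ae^{-\beta U(x_i)/2}.
\]
The kernels are uniformly bounded below, and the one-body factors have bounded integrals. Apply Jensen's inequality to a product of nearly minimising measures with bounded density and compact support in $(0,\infty)$. This gives $\log Z\ge-K(I(u_\infty)+o(1))$.

Conversely, fix $t,\eps>0$. For large $N$ we have $k_N\ge\min(k,t)-\eps$. With $L_N$ the empirical measure, it follows that
\[
\sum_{i\ne j}k_N(x_i,x_j)\ge N^2\iint\min(k,t)\,dL_NdL_N-\eps N^2-tN .
\]
The truncated energies are continuous on the compact space of probability measures on $[0,\infty]$, and increase to the energy as $t\to\infty$. So their infima over any closed set converge to the infimum of the energy. Hence $K^{-1}\log Z\to-I(u_\infty)$, and $L_N$ leaves a given neighbourhood of the unique minimiser with probability at most $e^{-cN^2}$.

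Replacing $U$ by $U-x^d/2$ gives $\EE_ue^{Km_d/2}\le e^{CK}$, uniformly for bounded $u$. Thus all moments of $m_d$ are bounded, and $m_d\le C$ except with probability $e^{-cN^2}$.

Now condition on $N-1$ of the unordered points, with empirical measure $L'$ and $\int y\,dL'\le C$. The remaining point has density proportional to
\be\label{cond}
x^a\exp\Big[-\frac{\beta N}2U(x)+\beta(N-1)\int\log|x-y|\,dL'(y)\Big].
\ee
The inner integral is at most $\log(x+C)$. By Jensen's inequality on $[1,2]$, the normalisation of \eqref{cond} is at least $e^{-CN}$. So $\PP_u(x_N>C')\le e^{-cN}$ for large $C'$, uniformly for bounded $u$.

From here on $u\to0$. Let $J\subset[0,\infty)$ be a compact interval that is a relative neighbourhood of the limiting support, with $0\notin J$ in the rectangular case. Let $L'$ be close enough to $\mu$. Then $\int\log|x-y|\,dL'\le\int\log|x-y|\,d\mu+\eps$ for all $x\ge0$. For bounded $x$ this follows by truncating the logarithm, since the potential of $\mu$ is continuous. For large $x$ it follows from the moment bound. Also $\iint\log|x-y|\,d\mu\,dL'\ge\iint\log|x-y|\,d\mu\,d\mu-\eps$. We bound the normalisation of \eqref{cond} by Jensen's inequality with respect to $\mu$. Off $J$ the effective potential exceeds its minimum by a positive constant, so for small $\eps$
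\be\label{outlier}
\PP_u(\text{some }x_i\notin J)\le e^{-cN}.
\ee

\subsection{Linear statistics and the counting function}\label{loop}

Let $\psi$ be smooth with $\psi(0)=0$, and put $D\psi(x,y)=(\psi(x)-\psi(y))/(x-y)$ and
\[
\cA[\psi]=\sum_i\Big(\psi'+\frac{a\psi}x-\frac{\beta N}2U'\psi\Big)(x_i)+\beta\sum_{i<j}D\psi(x_i,x_j).
\]
Let $\Psi$ be locally Lipschitz, and let $\psi,\Psi$ and their derivatives grow at most polynomially. Integration by parts has no boundary terms, because $a>-1$ and $\beta>0$. It gives
\be\label{ibp}
\EE_u\big[\cA[\psi]\Psi\big]=-\EE_u\sum_i\psi(x_i)\,\partial_i\Psi .
\ee
Put $\zeta=\sum_i\delta_{x_i}-N\mu$ and $\Xi\psi(x)=\int D\psi(x,y)\,d\mu(y)-\frac12U'(x)\psi(x)$. When we expand $\cA$ around $N\mu$, the term of order $N^2$ vanishes by stationarity of the energy. What remains is
\be\label{expand}
\cA[\psi]=\beta N\zeta(\Xi\psi)+\frac\beta2\iint D\psi\,d\zeta\,d\zeta+\sum_i\Big(\big(1-\tfrac\beta2\big)\psi'+\frac{a\psi}x\Big)(x_i).
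\ee

Let $\Gamma$ be a contour around $J$ such that the limit of $H$ has no zero on or inside it. Put $X(z)=\int(z-x)^{-1}d\zeta(x)$. Let $\Omega$ be the event that all $x_i\in J$ and $\sup_\Gamma|X|\le\eps N$. By appendix \ref{LD}, $\PP_u(\Omega^c)\le e^{-cN}$ for each fixed $\eps$. Write $\|F\|=\sup_{z\in\Gamma}\|F(z)\mathbf 1_\Omega\|_{L^2}$.

For $z\in\Gamma$ take $\psi_z(x)=x/(z-x)$ on $J$, smoothly cut off outside $J$. Then $|\partial_i\cA[\psi_z]|\le CN$. So \eqref{ibp} with $\Psi=\overline{\cA[\psi_z]}$ gives $\EE_u|\cA[\psi_z]|^2\le CN^2$. On $J$ we have $D\psi_z=z/((z-x)(z-y))$. By \eqref{G}, on $\Omega$,
\[
Y(z):=-2\zeta(\Xi\psi_z)=H(z)R(z)X(z)-\Pi(z),\qquad \Pi(z)=\int\frac{W(z)-W(x)}{z-x}\,d\zeta(x).
\]
The quadratic term in \eqref{expand} equals $\frac\beta2zX(z)^2$. Hence $\|Y\|\le C+C\eps\|X\|$.

The function $RX$ is analytic off $J$ and vanishes at infinity, while $\Pi/H$ is analytic inside $\Gamma$. So for $z$ outside $\Gamma$
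\[
R(z)X(z)=\frac1{2\pi i}\oint_\Gamma\frac{Y(z')\,dz'}{H(z')(z-z')}.
\]
The coefficients of the polynomial $\Pi$ are integrals of $X$ against polynomials over a large circle. Therefore $\|\Pi\|\le C\|Y\|$, and $\|X\|=\|(Y+\Pi)/HR\|\le C\|Y\|$. The constants $C$ do not depend on $\eps$. Choosing $\eps$ small, we obtain
\be\label{tight}
\|X\|\le C .
\ee
By Cauchy's formula on $\Omega$, and the moment bounds for $m_d$ on $\Omega^c$, each $\zeta(x^k)$ is bounded in $L^2$. This proves (i).

For the counting bound in (ii), put $t=y/N^2$, $\psi=x/(x+t)$ and $\mathcal N=\sum_it/(x_i+t)$. Since $D\psi(x,x')=t/((x+t)(x'+t))$ and $\ell_N=0$,
\[
t\cA[\psi]\ge\tfrac\beta2\mathcal N^2-C\mathcal N-Cy(1+m_d).
\]
On the other hand, \eqref{ibp} gives $\EE_u[t\cA[\psi]\mathcal N^k]\le k\,\EE_u\mathcal N^k$. By H\"older's inequality,
\[
\|\mathcal N\|_{L^{k+2}}^2\le C_k\big(1+y+\|\mathcal N\|_{L^{k+2}}\big).
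\]
The number of $x_i\le t$ is at most $2\mathcal N$, and the bound follows.

\subsection{Edge variables and linear statistics in the Laguerre ensemble}\label{indep}

Let $\PP^L$ be the ensemble \eqref{Pu} with $Q_u$ replaced by $x$, with potential $U^L$ and equilibrium measure $\mu^L$. Here $\Xi x^k$ is a polynomial with leading term $-x^k/2$. So for every real polynomial $\phi$ there are polynomials $\psi$, convergent as $N\to\infty$, with $\psi(0)=0$ and $\Xi\psi=\phi+\text{const}$. By \eqref{expand} and (i),
\[
\cA[\psi]/N=\beta\zeta(\phi)+b_1+o(1),\qquad \frac1N\sum_i(\psi\phi')(x_i)=b_2+o(1)
\]
in $L^1$, with constants $b_1,b_2$.

Let $F$ be either $1$, or a smooth compactly supported function of finitely many of the rescaled edge variables in (ii) or (iii). Then $\sum_i\psi(x_i)\partial_iF=O(N^{2/3})$. At the hard edge this uses $\psi(0)=0$. Put $\chi_F(t)=\EE^L[Fe^{it\zeta(\phi)}]$. Equation \eqref{ibp} with $\Psi=Fe^{it\zeta(\phi)}$ gives
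\[
\beta\chi_F'(t)=(b_2t-ib_1)\chi_F(t)+o(1),
\]
locally uniformly in $t$. The coefficients do not depend on $F$, so $\chi_F(t)=\chi_1(t)\,\EE^LF+o(1)$. Since $\phi$ is arbitrary, the edge variables are asymptotically independent of any finite family of the $\zeta(x^k)$.

\subsection{Change of variables}

Let $T$ be the increasing map that transports $\mu^L$ to $\mu$. It is analytic in the interior of the support. Near an endpoint, consider the mass between the endpoint and $x$. Raised to the power $2/3$ at a soft edge, or $2$ at the hard edge, it is a local analytic coordinate for either measure. So $T$ extends analytically to a fixed convex complex neighbourhood of the support, on which $\mathrm{Re}\,T'>0$, and it converges uniformly there as $N\to\infty$. In particular $T$ is injective, and $\mathcal L=\log DT$ is analytic in both variables.

Subtracting the two equilibrium conditions gives
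\[
U(T(y))-U^L(y)-2\int\mathcal L(y,y')\,d\mu^L(y')=\text{const}
\]
on the support of $\mu^L$. By analyticity this holds on a small neighbourhood $J^L\subset[0,\infty)$ of the support.

Let $\tilde\PP$ be the law of $y_i=T^{-1}(x_i)$ under $\PP_u$, conditioned on all $x_i\in T(J^L)$. Condition $\PP^L$ on all $y_i\in J^L$. By \eqref{outlier} both conditionings are negligible. The last identity gives $d\tilde\PP/d\PP^L=e^\Theta/\EE^Le^\Theta$, where, with $\zeta=\sum_i\delta_{y_i}-N\mu^L$,
\[
\Theta=\frac\beta2\iint\mathcal L\,d\zeta\,d\zeta+\int\Big[\big(1-\tfrac\beta2\big)\log T'(y)+a\log\frac{T(y)}y\Big]d\zeta(y).
\]

The kernels are analytic, and $J$ and $\Gamma$ in \eqref{tight} may be taken arbitrarily close to the support. By Cauchy's formula, $\Theta$ is therefore tight under $\PP^L$. In particular $\EE^Le^\Theta$ is bounded below. It is also tight under $\tilde\PP$: compose the kernels with $T^{-1}$ and apply \eqref{tight} to $\PP_u$. Approximating the kernels uniformly by polynomials on a convex contour, we see from \eqref{tight} and appendix \ref{indep} that $\Theta$ is asymptotically independent of the edge variables under $\PP^L$.

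Hence, for $F$ as above and any continuous compactly supported $\varphi$,
\[
\tilde\EE[F\varphi(\Theta)]=\frac{\EE^L[F\varphi(\Theta)e^\Theta]}{\EE^Le^\Theta}=\EE^LF\cdot\tilde\EE\varphi(\Theta)+o(1).
\]
Letting $\varphi$ increase to $1$ and using tightness under $\tilde\PP$ gives $\tilde\EE F-\EE^LF\to0$. So the $y_i$ obey \eqref{RR}, \eqref{RRV} and its lower edge version.

It remains to expand $x_i=T(y_i)$ to first order at the edge. At the hard edge $\rho(x)\sim\sqrt b/(2\pi\sqrt x)$, which gives $T'(0)\to4/b$. At a soft edge $\rho(x)\sim\pi^{-1}(\theta_E/E)^{3/2}|x-E|^{1/2}$. So there $T'$ tends to the Laguerre value of $\theta_E/E$, which is $(1+\ell)^{1/6}E^{-2/3}$, divided by the value of $\theta_E/E$ for $\mu$. This gives the limits in (ii) and (iii), and completes the proof.

\end{document}
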